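\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\RPD}{\textsf{\textbf{RPD}}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Pn}{\widehat P_n}

\title{Asymptotic normality of functional projection depth\\ at almost every point}
\author{Claude}
\date{Autonomous unpublished manuscript}

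\begin{document}
\maketitle

\begin{abstract}
The regularized projection depth of Bo\v{c}inec, Nagy and Yeon ranks functional data by their outlyingness in an infinite-dimensional set of directions. Its sample version is consistent, but the classical route to a limit distribution is closed: at the center of a Gaussian law, the sample depth need not even be $\sqrt n$-consistent. We prove that such failures are exceptional, whatever the decay of the eigenvalues of the scatter operator.
(i)~For a class of distributions that includes skewed and heavy-tailed laws, and for almost every value of the tuning parameter, the sample depth is asymptotically normal at rate $\sqrt n$ at almost every point.
(ii)~For elliptical laws this holds for every admissible tuning parameter and at an explicit set of points of probability one.
(iii)~For elliptical laws the same is true of halfspace and infimal depths in Banach spaces.
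(iv)~Depth-weighted means and covariance operators of elliptical data are asymptotically normal without moment assumptions.
The proofs replace the Donsker property by an almost everywhere bound on the Gaussian width of the nearly optimal directions.
\end{abstract}

\noindent\textbf{Keywords:} functional data analysis; projection depth; central limit theorem; Gaussian width

\smallskip
\noindent\textbf{MSC 2020:} 62G20; 62R10; 60F05; 60G15

\section{Introduction}

A statistical depth orders observations from the center of a distribution outwards. To base inference on this order, one has to know how the sample depth fluctuates. In $\R^d$ the answer is classical. Limit distributions were obtained by \citet{Zuo03} for the projection depth, by \citet{Masse} for the halfspace depth, and by \citet{ZCH} and \citet{ZC} for depth-weighted estimators of location and scatter. These results start from the fact that half-spaces form a Donsker class. The depth is then treated as an optimal value, to which a delta method applies \citep[cf.][]{Shapiro}.

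Let $X\sim P_X$ take values in a separable Hilbert space $\HH$ with unit sphere $\Sph$. Write $m(v)$ and $s(v)$ for the median and the median absolute deviation (MAD) of $\ip{X,v}$. The \emph{regularized projection depth} (\RPD{}) of \citet{BNY} is
\begin{equation}\label{eq:RPD}
D_\beta(x;P_X)=\frac1{1+\Gamma_x(\beta)},\qquad
\Gamma_x(\beta)=\sup_{v\in\Sph\colon s(v)\ge\beta}\frac{|\ip{x,v}-m(v)|}{s(v)},
\end{equation}
where $0<\beta<\beta_{\max}=\sup_{v\in\Sph}s(v)$. Without the constraint $s(v)\ge\beta$, the depth typically vanishes almost everywhere \citep{CC}. The sample \RPD{} is obtained by replacing $P_X$ with the empirical measure $\Pn$, both in the ratio and in the constraint. \citet{BNY} proved that it is consistent. They gave no rate of convergence or limit distribution.

Central limit theorems are available for functional depths that are averages, such as the kernel depths of \citet{WN}. \citet{KZ} studied limit theorems for the half-region depth by empirical process methods. For \RPD{}, no uniform central limit theorem can hold in general.

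\begin{theorem}[Failure at the center]\label{thm:center}
Let $X$ be centered Gaussian with covariance eigenvalues $j^{-a}$, $j\ge1$, where $1<a<2$. For every $0<\beta<\beta_{\max}$,
\[
\sqrt n\,\bigl|D_\beta(0;\Pn)-D_\beta(0;P_X)\bigr|\to\infty\quad\text{in probability.}
\]
\end{theorem}

This follows from a Sudakov-type argument in the spirit of \citet[Proposition~1.9]{BM1}, and we include it only to exhibit the obstacle. As \citet{BM1,BM2} showed, uniform $\sqrt n$-estimation of projected distribution functions is essentially governed by Talagrand's $\gamma_1$-functional of the direction set. That functional can be infinite when the Gaussian width is finite. Thus a direction set can be small enough for the depth to be positive, and still too large for the classical limit theory.

In practice, however, a depth is evaluated at observed curves rather than at the center. We show that at almost every point the sample \RPD{} is asymptotically normal at the parametric rate, with no condition on the eigenvalues. This includes the distributions of Theorem~\ref{thm:center}.

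The reason is a balance of two estimates. At almost every $x$, the directions that are within $\varepsilon$ of being optimal in \eqref{eq:RPD} have Gaussian width at most of order $\sqrt{M\varepsilon}$, for a finite $M=M(x)$. Over directions of Gaussian width $w$, the empirical process of half-spaces oscillates by at most $(w^2/n)^{1/3}$, apart from a finite-dimensional contribution. The equation $\varepsilon=(M\varepsilon/n)^{1/3}$ has the solution $\varepsilon=\sqrt{M/n}$, which is exactly the scale of the central limit theorem. Finally, $M$ becomes arbitrarily small once finitely many coordinates are treated separately. The argument leaves no room for logarithmic losses.

Some ingredients have precedents. The width of a set of near-maximizers was bounded by means of an independent Gaussian perturbation by \citet[Lemma~2.3]{DEZ}, and we use their idea. Such sets were recently studied by \citet{Ota}, using Aleksandrov's theorem. Our bound on $M$ is a weak-type form of that theorem; see \citet{BG} for second derivatives of convex functions in infinite dimensions. Our chaining argument is related to those of \citet{BM1,BM2}, but it is local and is expressed through the Gaussian width. To our knowledge, the resulting limit theorems are the first for depths of projection or halfspace type in infinite dimensions that require no Donsker or entropy condition.

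\subsection*{Contributions and structure of the paper}

Section~\ref{sec2} describes the distributions that we consider and the meaning of ``almost every point''. Section~\ref{sec3} contains a general localization theorem, the central limit theorem for \RPD{} (Theorem~\ref{thm:main}, our main result), and its counterpart for halfspace depths. Section~\ref{sec4} treats depth-weighted estimators. All proofs are in the Appendix.

\subsection*{Notations}

Some results are stated in a separable Banach space $\XX$, with dual $\XX^*$ and pairing $\ip{\cdot,\cdot}$. Weak$^*$ convergence is denoted by $\rightharpoonup$, and for $\XX=\HH$ we identify $\XX^*$ with $\HH$. The variables $X_1,X_2,\dots$ are independent copies of $X$, and
\[
\nu_n(v,t)=\frac1n\sum_{i=1}^n\one\{\ip{X_i,v}\le t\}-\pr(\ip{X,v}\le t).
\]
The sample versions of $m$ and $s$ are $\widehat m$ and $\widehat s$; a non-unique median is taken to be the midpoint. Suprema of empirical processes run over Borel subsets of compact metrizable spaces, so they are measurable after completion of the probability space. The constant $C$ may change from line to line.

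\section{Distributions and negligible sets}\label{sec2}

Let $G$ be a centered Gaussian element of $\XX$ with full support, and put $\sigma(v)=(\E\ip{G,v}^2)^{1/2}$. This is a norm on $\XX^*$, and it is weak$^*$ continuous on bounded sets. We fix an expansion $G=\sum_{j\ge1}g_je_j$ with $e_j\in\XX$ and independent standard normal $g_j$. Its tails $G_k=\sum_{j>k}g_je_j$ satisfy $\E\norm{G_k}\to0$ \citep[Section~3.5]{Bog}. For $b\ge1$ let
\[
\UU_b=\{v\in\XX^*\colon \norm v\le b,\ \sigma(v)\ge1/b\}.
\]

\begin{definition}
A Borel set $N\subset\XX$ is \emph{negligible} if $\pr(y+aG\in N)=0$ for all $y\in\XX$ and $a>0$.
\end{definition}

In $\R^d$ the negligible sets are the Lebesgue null sets. In general they are Haar null, and they are closed under translations and countable unions. We use two conditions on $X$.

\begin{enumerate}[label=\upshape(A\arabic*)]
\item\label{A1} For $v\ne0$, the variable $\ip{X,v}$ has a positive density $f_v$, and $f_{v_k}(t_k)\to f_v(t)$ whenever $v_k\rightharpoonup v\neq0$ and $t_k\to t$.
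\item\label{A2} There are $\mu\in\XX$ and a random variable $R\ge1$, defined jointly with $X$, with the following property. For every $b\geq1$ there is $K$ such that
\[
\E\Bigl[e^{\ip{X-\mu,h}^2/R^2}\,\one\{|\ip{X-\mu,v}-t|\le\gamma R\}\Bigr]\le K\min\{\gamma,1\}
\]
for all $v\in\UU_b$, $t\in\R$, $\gamma>0$, and $h\in\XX^*$ with $\sigma(h)\le1$.
\end{enumerate}

Condition \ref{A2} asks that, after division by a random scale, $X$ has bounded projected densities and is dominated by $G$ within thin slabs. The random scale makes room for heavy tails.

\begin{theorem}[Examples]\label{thm:ex}
Conditions \ref{A1} and \ref{A2} hold in each of the following cases.
\begin{enumerate}[label=\upshape(E\arabic*)]
\item\label{E1} $X=\mu+Y+\rho G$, where $\rho>0$ and $(Y,\rho)$ is independent of $G$. Here the Cameron--Martin norm $\norm Y_G=\sup_{\sigma(h)\le1}\ip{Y,h}$ satisfies $\E[(1+\norm Y_G)/\rho]<\infty$. In this case $P_X(N)=0$ for every negligible $N$.
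\item\label{E2} $X=\mu+\sum_j\sqrt{\lambda_j}\,\zeta_j\phi_j$ in $\HH$, where $(\phi_j)$ is an orthonormal basis, $\lambda_j>0$ and $\sum_j\lambda_j<\infty$. The $\zeta_j$ are independent and centered, with continuous positive densities bounded by $K_0e^{-t^2/K_0}$ for some $K_0$.
\end{enumerate}
\end{theorem}

With $Y=0$, case \ref{E1} contains all infinite-dimensional elliptical laws with injective scatter operator and bounded projected densities \citep[Proposition~2.1]{BST}, including Gaussian, Student and Cauchy processes. With $Y\ne0$ it contains skewed and multimodal laws.

\section{Limit theory}\label{sec3}

Subsection~\ref{sec3.1} gives the general principle. We apply it to \RPD{} in Subsection~\ref{sec3.2} and to halfspace depths in Subsection~\ref{sec3.3}.

\subsection{Half-spaces near a generic maximizer}\label{sec3.1}

Let $\KK\subset\UU_b$ be non-empty and weak$^*$ compact, and let $c\colon\KK\to\R$ be bounded and weak$^*$ lower semicontinuous. Define
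\begin{equation}\label{eq:Psi}
\Psi(x)=\max_{u\in\KK}\{\ip{x,u}-c(u)\},\qquad d_x(u)=\Psi(x)-\ip{x,u}+c(u)\ge0 .
\end{equation}
We call $d_x(u)$ the \emph{deficit} of $u$. The function $\Psi$ is convex and $b$-Lipschitz. We measure its curvature in the tail directions by
\[
M_k(x)=\sup_{\tau>0}\frac{\E\Psi(x+\sqrt\tau\,G_k)-\Psi(x)}{\tau},\qquad k\ge0.
\]
By Jensen's inequality, $M_0\ge M_1\ge\dots\ge0$. We say that $x$ is \emph{regular} for $\Psi$ if $M_0(x)<\infty$ and $M_k(x)\to0$.

\begin{theorem}[Localization]\label{thm:loc}
Assume \ref{A2} with $\mu=0$.
\begin{enumerate}[label=\upshape(L\arabic*)]
\item\label{L1} For all $y\in\XX$, $k\geq0$ and $a,\lambda>0$,
\[
\pr\bigl(M_k(y+aG)>\lambda\bigr)\le \frac{4b\,\E\norm{G_k}}{a\lambda}.
\]
Hence the points that are not regular form a negligible set.
\item\label{L2} For $\eta>0$ let $\xi_n=\sup\{|\nu_n(u,t)|-\eta\,d_x(u)\colon u\in\KK,\ |t|\le b\}$. There is $C$, not depending on $x$ or $n$, such that
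\[
\pr\bigl(\sqrt n\,\xi_n>C\sqrt{1+M_0(x)}+y\bigr)\le Ce^{-2y^2},\qquad y\ge0 .
\]
\item\label{L3} If $x$ is regular, then the maximizer $u_x$ in \eqref{eq:Psi} is unique, and $d_x(u_n)\to0$ implies $u_n\rightharpoonup u_x$. Moreover, for all $T>0$, $|t_0|<b$ and $\tau_n\to0$,
\[
\sup\bigl\{|\nu_n(u,t)-\nu_n(u_x,t_0)|\colon d_x(u)\le Tn^{-1/2},\ |t-t_0|\le\tau_n\bigr\}=o_\pr(n^{-1/2}).
\]
\end{enumerate}
\end{theorem}

Parts \ref{L2} and \ref{L3} supply the tightness and the equicontinuity that would otherwise come from a Donsker theorem. No smoothness, convexity or entropy bound is assumed for $\KK$ or $c$.

\subsection{Central limit theorem for \RPD{}}\label{sec3.2}

For $u\in\HH$ with $s(u)=1$, write $f_0=f_u(m(u))$ and $f_\pm=f_u(m(u)\pm1)$. The influence functions of the median and the MAD in direction $u$ are
\[
\psi^{\rm med}_u(z)=\frac{\sgn(\ip{z,u}-m(u))}{2f_0},\qquad
\psi^{\rm MAD}_u(z)=\frac{\frac12\sgn(|\ip{z,u}-m(u)|-1)-(f_+-f_-)\psi_u^{\rm med}(z)}{f_++f_-}.
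\]

\begin{theorem}[Asymptotic normality of \RPD{}]\label{thm:main}
Let $X$ satisfy \ref{A1} and \ref{A2} in $\HH$, and let $0<\beta<\beta_{\max}$. There is a negligible set $N_\beta$ such that the following holds at every $x\notin N_\beta$ for which $\Gamma_x$ is differentiable at $\beta$.

There is exactly one $u_x$ with $s(u_x)=1$, $\norm{u_x}\le1/\beta$ and $\ip{x,u_x}-m(u_x)=\Gamma_x(\beta)$. Put
\[
\kappa_x=\Gamma_x(\beta)+\beta\,\Gamma_x'(\beta),\qquad \psi_x=\psi^{\rm med}_{u_x}+\kappa_x\psi^{\rm MAD}_{u_x}.
\]
Then, for every random sequence $\widehat\beta_n=\beta+O_\pr(n^{-1/2})$,
\begin{equation}\label{eq:main}
D_{\widehat\beta_n}(x;\Pn)-D_\beta(x;P_X)=D_\beta(x;P_X)^2\Bigl\{\frac1n\sum_{i=1}^n\psi_x(X_i)-\Gamma'_x(\beta)(\widehat\beta_n-\beta)\Bigr\}+o_\pr(n^{-1/2}).
\end{equation}
In particular,
\[
\sqrt n\,\bigl(D_\beta(x;\Pn)-D_\beta(x;P_X)\bigr)\overset{d}{\longrightarrow}\mathcal N\bigl(0,\ D_\beta(x;P_X)^4\,\E\psi_x(X)^2\bigr),
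\]
and the limiting variance is positive. These conclusions remain valid if $o(\sqrt n)$ of the observations in $\Pn$ are replaced by arbitrary points.
\end{theorem}

Each $\Gamma_x$ is monotone, and hence differentiable at almost every $\beta$. Let $Q$ be any probability measure that vanishes on negligible sets. By Fubini's theorem, for Lebesgue almost every $\beta$ the conclusions hold at $Q$-almost every $x$. In case \ref{E1} one may take $Q=P_X$.

The expansion \eqref{eq:main} gives joint normality at finitely many points. It also justifies subsampling confidence intervals for the depth of a curve \citep{PR}. The term $\beta\Gamma_x'(\beta)$ is absent from the theory of the unregularized depth. It accounts for the estimation of the direction set.

For elliptical laws no value of $\beta$ has to be excluded, and the set of good points is explicit.

\begin{theorem}[Elliptical distributions]\label{thm:ell}
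Let $\dim\HH=\infty$ and $X=\mu+\rho G$, where $\rho>0$ is independent of $G$ and $\E\rho^{-1}<\infty$. Scale $\rho$ and $G$ so that $s=\sigma$. Let $\Sigma$ be the covariance operator of $G$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and eigenvectors $\phi_j$, and let $0<\beta<\sqrt{\lambda_1}$. Suppose that
\begin{equation}\label{eq:good}
x-\mu\notin\Sigma^{1/2}\HH\quad\text{and}\quad\ip{x-\mu,\phi_j}\ne0\ \text{ for all }j,
\end{equation}
which holds for $P_X$-almost every $x$. Then $\Gamma'_x(\beta)$ exists and is negative, and all conclusions of Theorem~\ref{thm:main} hold at $x$. If $f$ is the common density of the variables $\ip{X-\mu,v}/s(v)$, the limiting variance is
\[
D_\beta(x;P_X)^4\Bigl(\frac1{4f(0)^2}+\frac{\kappa_x^2}{16f(1)^2}\Bigr).
\]
\end{theorem}

The first condition in \eqref{eq:good} says precisely that the unregularized projection depth of $x$ is zero. The degeneracy that motivated \RPD{} therefore also produces its limit theorem: it makes the constraint active, and an active constraint localizes the optimal direction.

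\subsection{Halfspace and infimal depths}\label{sec3.3}

For a non-empty set $V\subset\XX^*$ consider
\[
HD_V(x;P_X)=\inf_{v\in V}\pr(\ip{X,v}\ge\ip{x,v}).
\]
This is the halfspace member of the family of functional depths of \citet{MP}.

\begin{theorem}[Halfspace depths]\label{thm:HD}
Let $X=\rho G$ in a separable Banach space, where $\rho>0$ is independent of $G$ and $\E\rho^{-1}<\infty$. Let $V$ be bounded, with $\sigma(v)=1$ on $V$. For all $x$ outside a negligible set, and with $p=HD_V(x;P_X)$,
\[
\sqrt n\,\bigl(HD_V(x;\Pn)-p\bigr)\overset{d}{\longrightarrow}\mathcal N\bigl(0,p(1-p)\bigr).
\]
\end{theorem}

Taking for $V$ the signed and standardized point evaluations, we obtain the infimal depth of any continuous Gaussian process with positive variance on a compact metric space, however rough its paths are. Theorem~\ref{thm:HD} also covers the regularized halfspace depth of \citet{YDL} when its direction set is known.

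For Gaussian data the result is close to a dichotomy. If the standardized projections have unbounded paths on a symmetric direction set, then the depth is zero almost everywhere. If they have continuous paths on a compact metric index set, then the theorem applies in the corresponding space of continuous functions, restricted to the support of $G$.

\section{An application: Depth-weighted estimators}\label{sec4}

Many depth-based procedures use the sample depths of all the observations. Their classical analysis relies on uniform $\sqrt n$-consistency, which fails by Theorem~\ref{thm:center}. The weak-type bound \ref{L1} allows us to integrate the pointwise expansion instead.

Let $W\in C^1[0,1]$ vanish in a neighborhood of $0$. Let $\varphi$ be a Borel map from $\HH$ to a separable Hilbert space that is bounded on bounded sets. Write $D(x)=D_\beta(x;P_X)$ and
\[
T_n=\frac1n\sum_{i=1}^nW\bigl(D_\beta(X_i;\Pn)\bigr)\varphi(X_i),\qquad T=\E\bigl[W(D(X))\varphi(X)\bigr].
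\]

\begin{theorem}[Depth-weighted averages]\label{thm:plug}
Let $X$ and $\beta$ be as in Theorem~\ref{thm:ell}. Then, in norm,
\[
T_n-T=\frac1n\sum_{i=1}^n\zeta(X_i)+o_\pr(n^{-1/2}),
\]
where $\zeta$ is the bounded and centered function
\[
\zeta(z)=W(D(z))\varphi(z)-T+\int W'(D(x))\,D(x)^2\,\psi_x(z)\,\varphi(x)\,dP_X(x).
\]
Hence $\sqrt n\,(T_n-T)$ converges in distribution to a centered Gaussian element.
\end{theorem}

Suppose that $W\ge0$ and $\E W(D(X))>0$, and put $W_i=W(D_\beta(X_i;\Pn))$. The functional Stahel--Donoho estimators are
\[
\widehat\mu=\frac{\sum_iW_iX_i}{\sum_iW_i},\qquad
\widehat C=\frac{\sum_iW_i\,(X_i-\widehat\mu)\otimes(X_i-\widehat\mu)}{\sum_iW_i}.
\]
Apply Theorem~\ref{thm:plug} with $\varphi(x)=(1,x,x\otimes x)$, followed by the delta method. We find that $\widehat\mu$ and $\widehat C$ are jointly asymptotically normal at rate $\sqrt n$, in the norm of $\HH$ and the Hilbert--Schmidt norm. By symmetry, $\widehat\mu$ estimates $\mu$, and the limit of $\widehat C$ is diagonal in the basis $(\phi_j)$. For elliptical laws, this carries the limit theorems of \citet{ZCH} and \citet{ZC} over to functional data, including Cauchy processes.

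\section{Conclusion}

At almost every point, \RPD{} has a limit theory of the same form as its multivariate counterpart, even when the uniform theory behind the multivariate proofs fails. Only one direction matters asymptotically, and the effect of the others is controlled by the convexity of the outlyingness.

Three limitations remain. For non-elliptical laws we require differentiability of $\Gamma_x$, which we guarantee only for almost every $\beta$. Condition \ref{A2} imposes no moments, but it is a real restriction on the distribution. Finally, the center can be an exceptional point, so our results do not give the limit behavior of the \RPD{} median.

\appendix

\section{Proofs for Sections 1 and 2}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:center}}]
Let $\phi_j$ be the eigenvectors, and let $\sigma(v)$ be the standard deviation of $\ip{X,v}$. Then $s$ is a constant multiple of $\sigma$, and $\beta_{\max}=s(\phi_1)$. Choose $\epsilon\in(0,1)$ so that $s(v)>\beta\norm v$ whenever $\norm{v-\phi_1}\le\epsilon$.

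Fix $d$. By the Varshamov--Gilbert lemma there are at least $e^{d/8}$ sign vectors $\theta\in\{\pm1\}^d$ with mutual Hamming distances at least $d/4$. Let $A$ be the set of the corresponding vectors $v=\phi_1+\epsilon d^{-1/2}\sum_{j\le d}\theta_j\phi_{d+j}$. With probability tending to one, all these directions satisfy the sample constraint.

By the Bahadur representation of the median, $(\sqrt n\,\widehat m(v)/\widehat s(v))_{v\in A}$ converges in distribution to a universal multiple of a centered Gaussian vector $(B_v)$ with the covariance of $(\sgn\ip{X,v})_{v\in A}$. All $v\in A$ have the same value $\sigma(v)\le2$, and $\sigma(v-v')\ge\epsilon(2d)^{-a/2}$ for $v\ne v'$. The quantity $\E(B_v-B_{v'})^2$ is $4/\pi$ times the angle between $\ip{X,v}$ and $\ip{X,v'}$ in $L^2$, so it is at least $d^{-a/2}/C$. Sudakov's inequality gives $\E\max_vB_v\ge d^{1/2-a/4}/C$, while the variance of the maximum is at most $1$. Since $d$ is arbitrary and $a<2$, the sample outlyingness of $0$ multiplied by $\sqrt n$ tends to infinity in probability. As $D_\beta(0;P_X)=1$, the claim follows.
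\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ex}}]
Let $\mu=0$.

\ref{E1} Given $(Y,\rho)$, the variable $\ip{X,v}$ is normal with mean $\ip{Y,v}$ and standard deviation $\rho\sigma(v)$. Since $\E\rho^{-1}<\infty$, dominated convergence gives \ref{A1}.

Take $R=4(1+\rho+\norm Y_G)$. For $\sigma(h)\le1$ we have $\ip{G,h}^2\le g^2+g'^2$, where $g=\ip{G,v}/\sigma(v)$ and $g'$ are independent standard normal variables. Hence $\ip{X,h}^2/R^2\le(1+g^2+g'^2)/8$. Given $(Y,\rho)$, the slab in \ref{A2} confines $g$ to an interval of length at most $2b\gamma R/\rho$. The conditional expectation in \ref{A2} is therefore at most $C\min\{1,b\gamma R/\rho\}$, and $\E[R/\rho]<\infty$. The last claim follows by conditioning on $(Y,\rho)$.

\ref{E2} Take $G=\sum_j\sqrt{\lambda_j}g_j\phi_j$. For \ref{A1}, choose $j$ with $\ip{v,\phi_j}\ne0$, condition on all scores except $\zeta_j$, and use bounded convergence.

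For \ref{A2}, choose $J$ with $\sup_{j>J}\lambda_j\le1/(2b^4)$. Every $v\in\UU_b$ has an index $j\le J$ with $\lambda_j\ip{v,\phi_j}^2\ge1/(2Jb^2)$. For $\sigma(h)\le1$ we have $\ip{X,h}^2\le2\zeta_j^2+2S^2$, where $S$ is the part of $\ip{X,h}$ that does not involve $\zeta_j$. The variable $S$ is sub-Gaussian with a constant depending only on $K_0$. For a large constant $R$ we thus have $\E e^{2S^2/R^2}\le2$ and $2/R^2\le1/(2K_0)$. Given the other scores, the slab confines $\zeta_j$ to an interval of length at most $C\gamma$. Integrating first over $\zeta_j$ gives \ref{A2}.
\end{proof}

\section{Proofs for Section 3.1}

For a bounded set $A\subset\XX^*$ put $w_k(A)=\E\sup_{u\in A}\ip{G_k,u}$. For $p=(v,t)\in\XX^*\times\R$ put $|p|^2=\sigma(v)^2+t^2$. We use the following standard results.

\begin{enumerate}[label=\upshape(F\arabic*)]
\item\label{F1} \emph{Sudakov's inequality.} If a centered Gaussian process has expected supremum at most $w$, then a set of indices that is $\theta$-separated in $L^2$ has at most $\exp(Cw^2/\theta^2)$ elements \citep[Theorem~7.4.1]{Ver}.
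\item\label{F2} \emph{Talagrand's comparison inequality.} If the increments of a centered process are bounded in sub-Gaussian norm by the $L^2$-increments of a centered Gaussian process, then its expected supremum is at most $C$ times that of the Gaussian process \citep[Corollary~8.6.2]{Ver}.
\item\label{F3} \emph{Contraction.} For independent random signs $\epsilon_i$ and $L_i$-Lipschitz functions $\chi_i$, one has $\E\sup_z\sum_i\epsilon_i\chi_i(z_i)\le\E\sup_z\sum_i\epsilon_iL_iz_i$ over any bounded set of $z\in\R^n$ \citep[proof of Theorem~4.12]{LT}.
\item\label{F4} \emph{Self-bounding inequality.} If $S$ is a countable supremum of sums of independent $[0,1]$-valued variables, then $\log\E e^S\le(e-1)\E S$ \citep[Theorem~6.12]{BLM}.
\item\label{F5} \emph{Hopf's maximal inequality.} If a Markov operator $U$ preserves a probability measure $\pi$, then $\pi(\sup_NN^{-1}\sum_{j<N}U^jg>\lambda)\le\lambda^{-1}\int g_+\,d\pi$ for $g\in L^1(\pi)$ \citep[Chapter~1]{Kre}.
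\end{enumerate}

\begin{lemma}\label{lem:osc}
Assume \ref{A2} with $\mu=0$. Let $\TT=A\times I\subset\UU_b\times[-b,b]$ be a Borel set of $|\cdot|$-diameter at most $\delta$, and let $w_k(A)\le w$. Then
\[
\E\sup_{p,q\in\TT}|\nu_n(p)-\nu_n(q)|\le C\Bigl\{\Bigl(\frac{w^2}n\Bigr)^{1/3}+\sqrt{\frac{(k+1)\delta}n}+\frac{(k+1)\log^2(en)}n\Bigr\},
\]
where $C$ depends only on $b$, $K$ and $G$.
\end{lemma}

\begin{proof}
Put $\gamma=\max\{(w^2/n)^{1/3},1/n\}$, so that $w^2\le n\gamma^3$. We may assume that $\gamma\le1$ and $\delta\le C$. We may also assume that $\delta\ge\gamma$, because $\sqrt{(k+1)\gamma/n}\le\gamma+(k+1)/n$.

For $p=(v,t)$ let $z_p=(\ip{X,v}-t)/R$. This is linear in $p$, and $\nu_n(p)$ is the empirical process of $\one\{z_p\le0\}$. Write $z_{i,p}$ for the copy of $z_p$ attached to $X_i$. Since $R\ge1$, condition \ref{A2} gives a constant $K'\ge1$ with
\begin{equation}\label{eq:lift}
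\E\bigl[e^{z_h^2/2}\,\one\{|z_q|\le\lambda\}\bigr]\le K'\min\{\lambda,1\}\qquad(q\in\TT,\ |h|\le1,\ \lambda>0).
\end{equation}

\emph{Step 1: a Lipschitz majorant.} For $q\in\TT$ and $|h|\le\theta$ define
\[
\chi(h)=\min\Bigl\{1,\ \frac{\max(|z_h|,\theta)^2}{\max(|z_q|,\theta)^2}\Bigr\}.
\]
If $\one\{z_q\le0\}\ne\one\{z_{q+h}\le0\}$, then $|z_q|\le|z_h|$, and so $\chi(h)=1$. Split according to the shells $B_0=\{|z_q|\le\theta\}$ and $B_l=\{2^{l-1}\theta<|z_q|\le2^l\theta\}$, $l\ge1$. By \eqref{eq:lift},
\begin{equation}\label{eq:mean}
\E\chi(h)\le\sum_{l\ge0}4^{1-l}\,\E\bigl[(1+z_h^2/\theta^2)\one_{B_l}\bigr]\le C\theta .
\end{equation}
In particular, the indicators attached to $p,q\in\TT$ differ with probability at most $C|p-q|$.

\emph{Step 2: chaining down to scale $\gamma$.} The norm $|\cdot|$ is the $L^2$-norm of the Gaussian process $\overline G_{(v,t)}=\ip{G,v}+g_0t$, where $g_0$ is a further standard normal variable. Split $p=(v,t)$ into its head $(t,\ip{e_1,v},\dots,\ip{e_k,v})\in\R^{k+1}$ and its tail $(\ip{e_j,v})_{j>k}$. For $\theta\le\delta$, the heads can be covered by $(C\delta/\theta)^{k+1}$ sets of diameter $\theta/2$. Within each of these sets, $\theta$-separated points have $\theta/2$-separated tails. By \ref{F1}, the logarithm of the cardinality of a $\theta$-separated subset of $\TT$ is at most
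\[
H(\theta)=C(k+1)\log(2\delta/\theta)+Cw^2/\theta^2 .
\]

Let $\theta_j=2^{-j}\delta$, and let $J$ be the largest index with $\theta_J\ge\gamma$. Then $J\le C\log(en)$. Let $\TT_j\subset\TT$ be a maximal set with mutual distances greater than $\theta_j$, so that $\TT_0$ is a single point. Link each point of $\TT_j$ to a point of $\TT_{j-1}$ at distance at most $2\theta_j$. By Step 1 and Bernstein's inequality, the expected oscillation of $\nu_n$ on $\TT_J$ is at most
\[
C\sum_{j=1}^J\Bigl(\sqrt{\frac{\theta_jH(\theta_j)}n}+\frac{H(\theta_j)}n\Bigr)
\le C\Bigl(\sqrt{\frac{(k+1)\delta}n}+\frac w{\sqrt{n\gamma}}+\frac{(k+1)\log^2(en)}n+\frac{w^2}{n\gamma^2}\Bigr).
\]
The two terms containing $w$ are at most $\gamma$.

\emph{Step 3: a single cell.} Let $\theta=\theta_J\in[\gamma,2\gamma)$ and fix $q\in\TT_J$. Put
\[
\mathcal S=\{p-q\colon p\in\TT,\ |p-q|\le\theta\},\qquad S_q=\sup_{h\in\mathcal S}\sum_{i=1}^n\chi_i(h),
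\]
where $\chi_i$ is the copy of $\chi$ attached to $X_i$. By weak$^*$ continuity in $h$, the supremum can be restricted to a countable set. Treating heads and tails separately, we get
\[
\overline w:=\E\sup_{h\in\mathcal S}\overline G_h\le\theta\sqrt{k+1}+w.
\]
We claim that, for every $\lambda>0$,
\begin{equation}\label{eq:slab}
\E\sup_{h\in\mathcal S}\sum_{i=1}^n\epsilon_iz_{i,h}\one\{|z_{i,q}|\le\lambda\}\le C\sqrt{n\lambda}\;\overline w .
\end{equation}
Indeed, $B=\{|z_q|\le\lambda\}$ has probability at most $\pi=\min\{1,K'\lambda\}$. Using an auxiliary uniform variable, enlarge $B$ to an event $B'$ of probability exactly $\pi$. By \eqref{eq:lift},
\[
\E\bigl[\exp(z_h^2\one_B/2)\mid B'\bigr]\le1+K'\qquad(|h|\le1).
\]
Do this independently for each observation, and condition on the set $\mathcal I$ of indices for which $B'$ occurs. The process in \eqref{eq:slab} is then a sum of $\#\mathcal I$ independent symmetric terms that are linear in $h$. Its increments have sub-Gaussian norm at most $C\sqrt{\#\mathcal I}\,|h-h'|$. Now \ref{F2} and $\E\sqrt{\#\mathcal I}\le\sqrt{n\pi}$ give \eqref{eq:slab}.

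As a function of $z_h$, the quantity $\chi(h)$ is Lipschitz with constant $2/\max(|z_q|,\theta)$. This constant is at most $2^{2-l}/\theta$ on $B_l$. We use \eqref{eq:mean} and symmetrization, and split the symmetrized sum into shells. To the $l$th shell we apply \ref{F3} conditionally on the sample, with $L_i=2^{2-l}\theta^{-1}\one\{|z_{i,q}|\le2^l\theta\}$, and then \eqref{eq:slab}. This yields
\[
\E S_q\le Cn\theta+C\sum_{l\ge0}\frac{2^{-l}}\theta\sqrt{n2^l\theta}\;\overline w
\le C\Bigl(n\gamma+\sqrt{n\gamma(k+1)}+w\sqrt{n/\gamma}\Bigr)\le C(n\gamma+k+1).
\]

\emph{Step 4: all cells.} By \ref{F4} and Jensen's inequality,
\[
\E\max_{q\in\TT_J}S_q\le H(\theta)+(e-1)\max_{q\in\TT_J}\E S_q\le C\bigl(n\gamma+(k+1)\log(en)\bigr).
\]
Every $p\in\TT$ is within $\theta$ of some $q\in\TT_J$, and then $|\nu_n(p)-\nu_n(q)|\le S_q/n+C\theta$ by Step 1. Together with Step 2, this proves the lemma.
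\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:loc}}]
\ref{L1} Replacing $G$ by $aG$ multiplies $M_k$ by $a^2$ and $\E\norm{G_k}$ by $a$, so we may take $a=1$. Condition on $G-G_k$, and put $F(z)=\Psi(y+(G-G_k)+z)$ and $\alpha=b\,\E\norm{G_k}$. Let $\pi$ be the law of $G_k$. It is preserved by the Ornstein--Uhlenbeck semigroup
\[
U_tF(z)=\int F\bigl(e^{-t}z+\sqrt{1-e^{-2t}}\,z'\bigr)\,d\pi(z').
\]
Since $F$ is convex and $b$-Lipschitz, $U_tF(z)\ge F(e^{-t}z)\ge F(z)-bt\norm z$. Thus $g=(U_tF-F)/t$ satisfies $g(z)\ge-b\norm z$ and $\int g\,d\pi=0$. It follows that $\int g_+\,d\pi\le\alpha$.

The ergodic averages of $g$ telescope:
\[
\frac1N\sum_{j<N}U_t^jg=\frac{U_{Nt}F-F}{Nt}.
\]
Apply \ref{F5} with $t=2^{-l}$ and let $l\to\infty$. The sets $\{N2^{-l}\colon N\ge1\}$ increase to a dense subset of $(0,\infty)$, and $U_tF(z)$ is continuous in $t$. Hence $M^*=\sup_{t>0}(U_tF-F)_+/t$ satisfies $\pi(M^*>\lambda)\le\alpha/\lambda$.

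For $\tau\le1/2$, define $t$ by $1-e^{-2t}=\tau$, so that $t\le\tau$. Then
\[
\int F(z+\sqrt\tau z')\,d\pi(z')-F(z)\le U_tF(z)-F(z)+bt\norm z\le\tau\bigl(M^*(z)+b\norm z\bigr).
\]
For $\tau>1/2$ the left-hand side is at most $\sqrt\tau\alpha\le2\tau\alpha$. Consequently
\[
M_k(y+G)\le\max\{M^*(G_k)+b\norm{G_k},\,2\alpha\}.
\]
For $\lambda\ge2\alpha$ this gives $\pr(M_k(y+G)>\lambda)\le4\alpha/\lambda$, and for smaller $\lambda$ that bound is trivial. The functions $M_k$ are lower semicontinuous and decrease in $k$, and $\E\norm{G_k}\to0$. So the non-regular points form a negligible Borel set.

For the other two parts let $A(\varepsilon)=\{u\in\KK\colon d_x(u)\le\varepsilon\}$. For $u\in A(\varepsilon)$ we have $\Psi(x+\sqrt\tau G_k)\ge\Psi(x)-\varepsilon+\sqrt\tau\ip{G_k,u}$. Take the supremum over $u$ and then expectations, to get $\sqrt\tau\,w_k(A(\varepsilon))\le\varepsilon+\tau M_k(x)$. Optimizing over $\tau$ gives
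\begin{equation}\label{eq:width}
w_k(A(\varepsilon))\le2\sqrt{\varepsilon M_k(x)}.
\end{equation}

\ref{L2} Let $Z(\varepsilon)$ be the supremum of $|\nu_n|$ on $A(\varepsilon)\times[-b,b]$. By Lemma~\ref{lem:osc} with $k=0$, the bound \eqref{eq:width} and Young's inequality,
\[
\E Z(\varepsilon)\le C\bigl\{(M_0(x)\varepsilon/n)^{1/3}+n^{-1/2}\bigr\}\le\eta\varepsilon/4+C\sqrt{(1+M_0(x))/n}.
\]
Let $\varepsilon_j=2^jn^{-1/2}$ for $j\ge0$. By the bounded differences inequality, $Z(\varepsilon_j)$ exceeds its mean by more than $yn^{-1/2}+\eta\varepsilon_j/4$ with probability at most $\exp(-2y^2-\eta^24^j/8)$. Outside an event of probability $Ce^{-2y^2}$ we therefore have
\[
Z(\varepsilon_j)\le\eta\varepsilon_j/2+\bigl(C\sqrt{1+M_0(x)}+y\bigr)n^{-1/2}\quad\text{for all }j.
\]
For $u\in\KK$, the least $j$ with $d_x(u)\le\varepsilon_j$ satisfies $\varepsilon_j\le2d_x(u)+n^{-1/2}$. The claim follows.

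\ref{L3} The $\sigma$-diameter of a set $A$ is at most $\sqrt{2\pi}\,w_0(A)$. By \eqref{eq:width}, the $\sigma$-diameter of $A(\varepsilon)$ tends to $0$ with $\varepsilon$. Since $\sigma$ is a norm that is weak$^*$ continuous on bounded sets, and $\KK$ is compact, the first two claims follow.

Apply Lemma~\ref{lem:osc} to $A(Tn^{-1/2})\times[t_0-\tau_n,t_0+\tau_n]$, whose diameter tends to $0$. By \eqref{eq:width}, for every fixed $k$,
\[
\limsup_{n\to\infty}\sqrt n\;\E\sup|\nu_n(u,t)-\nu_n(u_x,t_0)|\le C\,(TM_k(x))^{1/3},
\]
with $C$ independent of $k$. Let $k\to\infty$.
\end{proof}

\section{Proofs for Section 3.2}

The first lemma is a version of \citet[Lemma~12]{BNY} that allows for replaced observations.

\begin{lemma}\label{lem:cons}
Under \ref{A1}, the maps $m$ and $s$ are weakly continuous on bounded sets, and
\[
\sup_{\norm v\le1}\bigl(|\widehat m(v)-m(v)|+|\widehat s(v)-s(v)|\bigr)\to0\quad\text{almost surely.}
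\]
This remains true if $o(n)$ observations are replaced arbitrarily.
\end{lemma}

\begin{proof}
Let $Q_n\to P_X$ weakly and $v_n\rightharpoonup v$. If $x_n\to x$ in norm, then $\ip{x_n,v_n}\to\ip{x,v}$. By the extended continuous mapping theorem, the law of $\ip{\cdot,v_n}$ under $Q_n$ converges weakly to the law of $\ip{X,v}$. That law has a unique median and a unique median absolute deviation, also when $v=0$. Hence the medians and the MADs converge. Apply this with $Q_n=P_X$ and with $Q_n=\Pn$, which converges weakly to $P_X$ almost surely. The uniformity follows by passing to weakly convergent subsequences in the unit ball.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By translation invariance we take $\mu=0$. We treat the sample with $k_n=o(\sqrt n)$ replaced points, whose empirical process differs from $\nu_n$ by at most $k_n/n$.

\emph{Step 1: a penalized problem.} Put $r=1/\beta$ and $\widehat r=1/\widehat\beta_n$, and fix $r_0\in(1/\beta_{\max},r)$. For $\varrho\ge r_0$ define
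\[
\KK_\varrho=\{u\colon s(u)=1,\ \norm u\le\varrho\},\qquad \ell(u)=\ip{x,u}-m(u),\qquad \Lambda_x(\varrho)=\max_{\KK_\varrho}\ell .
\]
The sets $\KK_\varrho$ are non-empty and weakly compact. The substitution $u=\pm v/s(v)$ shows that $\Lambda_x(\varrho)=\Gamma_x(1/\varrho)$. Write $\Gamma=\Lambda_x(r)$.

Since $0\notin\KK_{2r}$, we can choose $b\ge3+\max_{\KK_{2r}}|m|$ with $\KK_{2r}\subset\UU_b$. For an integer $L\ge1$, let $\Psi^L$ be the function \eqref{eq:Psi} with
\[
\KK=\KK_{2r},\qquad c(u)=m(u)+L(\norm u-r)_+ .
\]
Let $N_\beta$ be the set of points that fail to be regular for some $\Psi^L$. It is negligible by \ref{L1}.

If $\Gamma_x$ is differentiable at $\beta$, then for all large $L$,
\begin{equation}\label{eq:lip}
|\Lambda_x(\varrho)-\Lambda_x(r)|\le L|\varrho-r|\qquad(r_0\le\varrho\le2r).
\end{equation}
The rest of the proof uses only this differentiability and the regularity of $x$ for one $\Psi^L$ satisfying \eqref{eq:lip}. Fix such an $L$. By \eqref{eq:lip}, $\Psi^L(x)=\Gamma$, so the deficit is
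\[
d(u)=\Gamma-\ell(u)+L(\norm u-r)_+ .
\]
Every maximizer of $\ell$ on $\KK_r$ has deficit $0$. By \ref{L3} there is only one, which we call $u_x$.

\emph{Step 2: the sample problem.} On $\KK_{2r}$ put
\[
\Delta_m=\widehat m-m,\qquad\Delta_s=\widehat s-1,\qquad\widehat\ell=\frac{\ell-\Delta_m}{1+\Delta_s}.
\]
Let $E_n$ be the event that the supremum in Lemma~\ref{lem:cons} and $|\widehat\beta_n-\beta|$ are both at most $\eta_0$. Here $\eta_0\le\beta/4$ is so small that $(1-2r\eta_0)/(\beta+\eta_0)\ge r_0$. Then $\pr(E_n)\to1$.

On $E_n$ we have $|\Delta_m|+|\Delta_s|\le1/2$, and every $v\in\Sph$ with $\widehat s(v)\ge\widehat\beta_n$ has $s(v)\ge\beta/2$. The sample outlyingness of $x$ is therefore
\[
\widehat\Gamma=\max\bigl\{\widehat\ell(u)\colon u\in\KK_{2r},\ \norm u\le\widehat r\,(1+\Delta_s(u))\bigr\}.
\]
We call the vectors in this maximum \emph{feasible}. They form a weakly compact set containing $\KK_{r_0}$, on which $\widehat\ell$ is weakly continuous. Let $\widehat u$ be a maximizer.

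Let $F_u$ and $\widehat F_u$ be the true and the empirical distribution functions in direction $u$. Suppressing the argument $u$ of $m$, $\widehat m$ and $\widehat s$, we have
\begin{equation}\label{eq:quant}
\begin{gathered}
\widehat F_u(\widehat m-)\le\tfrac12\le\widehat F_u(\widehat m),\\
\widehat F_u((\widehat m+\widehat s)-)-\widehat F_u(\widehat m-\widehat s)\le\tfrac12\le\widehat F_u(\widehat m+\widehat s)-\widehat F_u((\widehat m-\widehat s)-),
\end{gathered}
\end{equation}
while $F_u(m)=F_u(m+1)-F_u(m-1)=1/2$. By \ref{A1} and compactness, $f_u(t)$ is bounded and bounded away from zero on $\KK_{2r}\times[-b,b]$. The first line of \eqref{eq:quant} then bounds $\Delta_m$, and the second bounds $\Delta_s$. On $E_n$ we obtain
\[
|\Delta_m(u)|+|\Delta_s(u)|\le C\Bigl(\sup_{|t|\le b}|\nu_n(u,t)|+k_n/n\Bigr).
\]
Let $\xi=\xi_n+k_n/n+|\widehat r-r|$, with $\xi_n$ from \ref{L2}. It follows that
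\begin{equation}\label{eq:dev}
|\widehat\ell(u)-\ell(u)|+|\widehat r(1+\Delta_s(u))-r|\le C_1\bigl(\eta\,d(u)+\xi\bigr),\qquad u\in\KK_{2r},
\end{equation}
where $C_1$ does not depend on $\eta$. We choose $\eta=1/(2C_1(L+1))$.

\emph{Step 3: localization.} For feasible $u$, inequality \eqref{eq:dev} also bounds $(\norm u-r)_+$. Hence
\begin{equation}\label{eq:up}
\widehat\ell(u)\le\Gamma-d(u)+(L+1)C_1(\eta\,d(u)+\xi)\le\Gamma-d(u)/2+C\xi .
\end{equation}
Next let $\theta=2C_1\xi$. If $r-\theta\ge r_0$, let $u$ maximize $\ell$ on $\KK_{r-\theta}$. Then $d(u)\le L\theta$ by \eqref{eq:lip}, and the right-hand side of \eqref{eq:dev} is at most $\theta$. So $u$ is feasible, and $\widehat\Gamma\ge\Gamma-C\xi$. If $r-\theta<r_0$, then $\xi$ exceeds a positive constant, and the same inequality follows from $\widehat\Gamma\ge0$. Combining this with \eqref{eq:up}, we get
\begin{equation}\label{eq:rate}
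|\widehat\Gamma-\Gamma|+d(\widehat u)\le C\xi\quad\text{on }E_n .
\end{equation}
Here $C$ and $\eta$ depend on $x$ only through $L$ and an upper bound on $\norm x$. By \ref{L2}, $\xi=O_\pr(n^{-1/2})$.

\emph{Step 4: medians and MADs near $u_x$.} Fix $T>0$. In this step all remainders are uniform over $\{u\colon d(u)\le Tn^{-1/2}\}$. By \ref{L3} and Lemma~\ref{lem:cons}, $m(u)\to m(u_x)$, $\widehat m(u)\to m(u_x)$ and $\widehat s(u)\to1$ in probability.

Put $t_j=m(u_x)+j$ and $\nu^{(j)}=\nu_n(u_x,t_j)$ for $j=-1,0,1$. Apply \ref{L3} at these three points, with $\tau_n\to0$ slowly enough. Then \eqref{eq:quant} gives
\begin{align*}
F_u(\widehat m)-\tfrac12&=-\nu^{(0)}+o_\pr(n^{-1/2}),\\
F_u(\widehat m+\widehat s)-F_u(\widehat m-\widehat s)-\tfrac12&=-(\nu^{(1)}-\nu^{(-1)})+o_\pr(n^{-1/2}).
\end{align*}
By the mean value theorem and \ref{A1}, the left-hand sides equal, respectively,
\[
(f_0+o_\pr(1))\Delta_m\quad\text{and}\quad (f_++o_\pr(1))(\Delta_m+\Delta_s)-(f_-+o_\pr(1))(\Delta_m-\Delta_s),
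\]
where $f_0$ and $f_\pm$ are taken at $u_x$. Solving these equations, we find
\begin{equation}\label{eq:bah}
\Delta_m(u)=a_n+o_\pr(n^{-1/2}),\qquad\Delta_s(u)=b_n+o_\pr(n^{-1/2}),
\end{equation}
with $a_n=n^{-1}\sum_i\psi^{\rm med}_{u_x}(X_i)$ and $b_n=n^{-1}\sum_i\psi^{\rm MAD}_{u_x}(X_i)$. Since $T$ is arbitrary, \eqref{eq:bah} holds at every random $u$ with $d(u)=O_\pr(n^{-1/2})$.

\emph{Step 5: the expansion.} Let $r_n=\widehat r(1+b_n)=r+O_\pr(n^{-1/2})$, and put
\[
\Gamma_n^*=\frac{\Gamma+\Lambda_x'(r)(r_n-r)-a_n}{1+b_n}.
\]
By \eqref{eq:rate}, the expansions \eqref{eq:bah} apply to $\widehat u$. Feasibility gives $\ell(\widehat u)\le\Lambda_x(r_n+o_\pr(n^{-1/2}))$. Hence $\widehat\Gamma\le\Gamma_n^*+o_\pr(n^{-1/2})$.

Conversely, fix $\theta>0$, and let $u$ maximize $\ell$ on $\KK_{\varrho_n}$, where $\varrho_n=r_n-\theta n^{-1/2}$. By \eqref{eq:lip}, $d(u)\le2L|\varrho_n-r|=O_\pr(n^{-1/2})$. So \eqref{eq:bah} applies to $u$, and $u$ is feasible with probability tending to one. Hence $\widehat\Gamma\ge\Gamma_n^*-C\theta n^{-1/2}+o_\pr(n^{-1/2})$.

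As $\theta$ is arbitrary, $\widehat\Gamma=\Gamma_n^*+o_\pr(n^{-1/2})$. Now $\Lambda_x'(r)=-\beta^2\Gamma_x'(\beta)$ and $r_n-r=rb_n-r^2(\widehat\beta_n-\beta)+o_\pr(n^{-1/2})$. Therefore
\[
\widehat\Gamma-\Gamma=-a_n-\kappa_xb_n+\Gamma_x'(\beta)(\widehat\beta_n-\beta)+o_\pr(n^{-1/2}).
\]
Applying the map $t\mapsto1/(1+t)$ gives \eqref{eq:main}.

The function $\psi_x$ is bounded and centered. It is a non-trivial combination of the two sign functions in $\psi^{\rm med}_{u_x}$ and $\psi^{\rm MAD}_{u_x}$, which are linearly independent in $L^2(P_X)$ by \ref{A1}. Its variance is thus positive.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ell}}]
Take $\mu=0$, so that $m=0$, and write $x_j=\ip{x,\phi_j}$. Almost surely $\sum_j\ip{X,\phi_j}^2/\lambda_j=\infty$ and no score vanishes, so \eqref{eq:good} holds $P_X$-almost everywhere. For arbitrary $x$ and $q\ge1/\lambda_1$, the substitution $y_j=\ip{u,\phi_j}^2$ gives
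\[
\Lambda_x(\sqrt q)=\max\Bigl\{\sum_j|x_j|\sqrt{y_j}\colon y_j\ge0,\ \sum_j\lambda_jy_j=1,\ \sum_jy_j\le q\Bigr\}.
\]
This function of $q$ is concave and non-decreasing, and it lies between $0$ and $\sqrt q\,\norm x$. Consequently,
\begin{equation}\label{eq:unifL}
\text{inequality \eqref{eq:lip} holds for every }L\ge C\norm x .
\end{equation}

Now assume \eqref{eq:good}. Since $x\notin\Sigma^{1/2}\HH$, the concave function is unbounded. So every supergradient $\alpha_2$ at $q=r^2$ is positive. Fix a maximizer $y$ for $q=r^2$. The supergradient inequality shows that $\sum_jy_j=r^2$, and that $y$ maximizes $\sum_j(|x_j|\sqrt{y_j}-\alpha_2y_j)$ among summable non-negative sequences with $\sum_j\lambda_jy_j=1$.

All $y_j$ are positive, because $x_j\ne0$ and the square root has infinite slope at $0$. Varying two coordinates at a time, we see that
\[
\frac{|x_j|}{2\sqrt{y_j}}=\alpha_1\lambda_j+\alpha_2\quad\text{for all }j,
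\]
with a constant $\alpha_1$. The $\lambda_j$ are not all equal, so these equations determine $\alpha_2$. The supergradient is thus unique. Hence $\Gamma_x'(\beta)$ exists and is negative.

Let $u^*=\sum_j\sgn(x_j)\sqrt{y_j}\,\phi_j$ and $B=\alpha_1\Sigma+\alpha_2I$, so that $x=2Bu^*$. The eigenvalues of $B$ are positive and tend to $\alpha_2>0$. Thus $B\ge c_0I$ for some $c_0>0$. For $u\in\KK_{2r}$,
\[
\ip{x,u}=\Gamma+\alpha_2(\norm u^2-r^2)-\ip{B(u-u^*),u-u^*}\le\Gamma+3r\alpha_2(\norm u-r)_+-c_0\norm{u-u^*}^2 .
\]
For all large $L$ it follows that
\[
\Psi^L(x+z)\le\Psi^L(x)+\ip{z,u^*}+\norm z^2/(4c_0),\qquad z\in\HH.
\]
Therefore $M_k(x)\le\E\norm{G_k}^2/(4c_0)$, and $x$ is regular for $\Psi^L$. As noted in Step 1, the proof of Theorem~\ref{thm:main} now applies. By symmetry, $f_+=f_-=f(1)$ and the two sign functions are uncorrelated, which gives the variance.
\end{proof}

\section{Proofs for Sections 3.3 and 4}

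\begin{proof}[\textbf{Proof of Theorem~\ref{thm:HD}}]
Condition \ref{A2} holds by Theorem~\ref{thm:ex}. Apply Theorem~\ref{thm:loc} with $c=0$ and with $\KK$ the weak$^*$ closure of $V$, on which $\sigma=1$. Let $x$ be regular, and enlarge $b$ so that $b>\max_\KK|\ip{x,\cdot}|$.

All $\ip{X,v}$, $v\in\KK$, have the same distribution function $F$, which has a positive continuous density. Put $p(v)=1-F(\ip{x,v})$, and let $\widehat p(v)$ be its empirical version. Then $\inf_Vp(v)=p(u_x)=p$, and $p(v)-p\ge2\eta\,d_x(v)$ for some $\eta>0$.

For each $T$, part \ref{L3} shows that the infimum of $\widehat p$ over $\{v\in V\colon d_x(v)\le Tn^{-1/2}\}$ equals $\widehat p(u_x)+o_\pr(n^{-1/2})$. For the remaining $v$, part \ref{L2} gives $\widehat p(v)\ge p+\eta Tn^{-1/2}-\xi_n$. For large $T$ this exceeds $\widehat p(u_x)$ with probability arbitrarily close to one. Hence
\[
HD_V(x;\Pn)=\widehat p(u_x)+o_\pr(n^{-1/2}),
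\]
and $n\widehat p(u_x)$ is binomial with parameters $n$ and $p$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:plug}}]
Take $\mu=0$. We keep the notation of the proof of Theorem~\ref{thm:main}, with $\widehat\beta_n=\beta$, and write $\widehat D(x)=D_\beta(x;\Pn)$.

Since $r_0>1/\sqrt{\lambda_1}$, there is $\epsilon>0$ such that $v/s(v)\in\KK_{r_0}$ whenever $v=\pm\phi_1+\epsilon h$ with $h\in\Sph$. Choosing $h=x/\norm x$ and a suitable sign gives $\Lambda_x(r_0)\ge\norm x/C$. On $E_n$ all of $\KK_{r_0}$ is feasible. So there is $B<\infty$ such that, on $E_n$,
\[
W(\widehat D(x))=W(D(x))=W'(D(x))=0\qquad\text{whenever }\norm x>B.
\]
By \eqref{eq:unifL}, a single $L$ satisfies \eqref{eq:lip} for all $\norm x\le B$. In particular, $\psi_x$ is bounded uniformly over such $x$. Let $M_0$ refer to this $\Psi^L$. Conditioning on $\rho$ in \ref{L1} gives $\pr(M_0(X)>\lambda)\le C\,\E[\rho^{-1}]/\lambda$, and hence $\E\sqrt{1+M_0(X)}<\infty$.

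The map $x\mapsto u_x$ is continuous into the weak topology on the set where the maximizer is unique, so $\psi_x(z)$ is jointly measurable. Define
\[
R_n(x)=\sqrt n\;\one_{E_n}\Bigl\{W(\widehat D(x))-W(D(x))-W'(D(x))D(x)^2\,\frac1n\sum_{j=1}^n\psi_x(X_j)\Bigr\}.
\]
Given $X_1=x$, the sample is an independent sample in which one point has been replaced by $x$. For $P_X$-almost every $x$ with $\norm x\le B$, Theorem~\ref{thm:ell} therefore shows that $R_n(x)\to0$ in conditional probability. By \eqref{eq:rate} and \ref{L2},
\[
\E[R_n(x)^2\mid X_1=x]\le C(1+M_0(x)),
\]
with $C$ independent of $n$ and of $x$ in this ball. Thus $\E[|R_n(x)|\mid X_1=x]$ tends to $0$ and is dominated by $C\sqrt{1+M_0(x)}$. By dominated convergence, $\E\norm{R_n(X_1)\varphi(X_1)}\to0$.

Exchangeability and $\pr(E_n)\to1$ now give
\[
T_n=\frac1n\sum_iW(D(X_i))\varphi(X_i)+\frac1{n^2}\sum_{i,j}k(X_i,X_j)+o_\pr(n^{-1/2}),
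\]
where $k(x,z)=W'(D(x))D(x)^2\psi_x(z)\varphi(x)$. This kernel is bounded and centered in $z$. Let $\overline k(z)=\int k(x,z)\,dP_X(x)$. Then $k(x,z)-\overline k(z)$ is centered in each argument, so its double average has second moment $O(n^{-2})$. Hence the double sum equals $n^{-1}\sum_j\overline k(X_j)+O_\pr(n^{-1})$. This is the stated expansion, and the central limit theorem in Hilbert spaces completes the proof.
\end{proof}

\end{document}
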